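\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Critical loss probabilities under shared communication:\\
a proof by a change of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ishii's critical loss probabilities for
observer-based stabilization of a single-input single-output plant over
two lossy channels with evenly spaced transmissions. In suitable
coordinates, the unstable dynamics are an orthogonal map followed by a
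stretch of the input direction, so both necessity and sufficiency reduce
to a scalar calculation. Sufficiency requires nonpathological sampling.
This condition is missing from the original statement, and we show that
it is also necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study an unstable single-input single-output (SISO) plant linked to an
observer-based controller by a sensor channel ($i=1$) and an actuator
channel ($i=2$). Channel $i$ is used at $N_i$ evenly spaced instants in
each period of length $N$, and it loses each message with probability
$\alpha_i$. The main result of Ishii \cite[Section~4.2]{Ishii} gives the
condition for stochastic stabilization as
\[
  \alpha_i<M^{-2N/N_i},\qquad i=1,2,
\]
where $M$ is the product of the moduli of the unstable poles.

Our aim is to prove this by elementary means. For the scalar plant
$x_{k+1}=mx_k+\theta_ku_k$, the answer is evident. A delivered message
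can reset the state to zero, and a lost one lets its square grow by the
factor $m^2$. Thus the condition is $\alpha m^2<1$. It turns out that
the unstable part of any controllable single-input plant is this scalar
plant, with $m=M$, acting on the first coordinate after an orthogonal
map. Since the orthogonal map preserves length, the scalar calculation
still decides the matter.

The statement in \cite{Ishii} needs one correction. Sampling can destroy
stabilizability or detectability, and then no loss probability is small
enough. Theorem~\ref{thm:main} includes this in a necessary and
sufficient condition. It therefore yields the necessity part of the
original statement without change, and the sufficiency part in every
case in which that part is true.

The bound for a single channel with state feedback is due to Elia
\cite{Elia}, who treated losses as stochastic uncertainty. It also
appears as the critical value of the modified Riccati equation of
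\cite{Sinopoli}; see \cite{Schenato}. The proof in \cite{Ishii}
characterizes stability by a matrix inequality, converts this to an
$H^\infty$ problem, and quotes the optimal value from \cite{FuXie}.
The shortest route known to us also starts from the matrix inequality.
It takes determinants for necessity, as You and Xie \cite{YouXie} do in
a consensus problem. For sufficiency, it solves the inequality by means
of the minimum-energy Riccati equation; see \cite{EliaMitter} and
\cite[Lemma~II.4]{Kim}. After either route, one must still deal with
gains that vary with time and with the losses in the other channel.

The proof below needs no stability criterion for jump systems, no
Riccati equation or inequality, and no frequency-domain result. A single
factorization gives both directions for both channels. Moreover, the
lower bound holds for arbitrary inputs, so no reduction to constant
gains is required.

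The coordinates themselves are classical. They put the time-reversed
plant in input normal form \cite{MulRie,Riedel}, and their squared
Euclidean norm is, up to a factor, the Lyapunov function of Elia and
Mitter \cite{EliaMitter}. Rescaling the system matrix to handle poles on
the unit circle is also a familiar device; see, e.g., \cite{ZhouLinDuan}.
Our contribution is to read the whole theorem off these coordinates.

Section~\ref{sec:prelim} gives the factorization, and
Section~\ref{sec:problem} describes the control loop. The theorem is
proved in Sections~\ref{sec:single} and~\ref{sec:periodic}.
Section~\ref{sec:general} adds results on uneven patterns and decoders,
which are proved in the Appendix and are not used for the theorem.
An example and a summary follow in Sections~\ref{sec:example}
and~\ref{sec:concl}.

\section{Single-input systems and random matrices}
\label{sec:prelim}

This section contains the change of coordinates and some notation. For a
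real square matrix $A$ with eigenvalues $\lambda_j$, counted with
multiplicity, let $M(A):=\prod_{\abs{\lambda_j}>1}\abs{\lambda_j}$.
The Euclidean norm is written $\abs{\cdot}$.

\begin{lemma}\label{lem:form}
Let $(A,b)$ be a controllable single-input pair, and suppose that every
eigenvalue of $A$ has modulus greater than $1$. Then, in a suitable
basis,
\begin{equation}
  A=\diag(m,1,\ldots,1)\,U,\qquad b=[1~0~\cdots~0]^T,
  \label{eqn:form}
\end{equation}
where $U$ is orthogonal and $m=\abs{\det A}$.
\end{lemma}

\begin{proof}
The series $X:=\sum_{j\geq1}(A^{-j}b)(A^{-j}b)^T$ converges, is positive
definite by controllability, and satisfies $AXA^T=X+bb^T$. Change
coordinates so that $X=I$, and then apply an orthogonal change that puts
$b$ on the first axis. Now $AA^T=I+bb^T=D^2$, where
$D=\diag(m,1,\ldots,1)$ for some $m>0$. Hence $U:=D^{-1}A$ is orthogonal
and $m=\abs{\det A}$. Multiplying all coordinates by one scalar
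normalizes $b$ and leaves $A$ unchanged.
\end{proof}

For a random matrix $T$ with finitely many values, we use the norm
\[
  \norm{T}:=\max_{\abs{v}=1}\bigl(\E\abs{Tv}^2\bigr)^{1/2}.
\]
Constant orthogonal factors do not change it. If a random vector $v$ is
independent of $T$, then conditioning on $v$ gives
$\E\abs{Tv}^2\leq\norm{T}^2\E\abs{v}^2$. Thus the norm is
submultiplicative for independent factors.

In a block triangular matrix, rescaling one of the two groups of
coordinates multiplies the off-diagonal block by any chosen
$\varepsilon>0$. By the triangle inequality,
\begin{equation}
  \left\|\begin{bmatrix}T_{11}&0\\ \varepsilon T_{21}&T_{22}\end{bmatrix}\right\|
  \leq\max\{\norm{T_{11}},\norm{T_{22}}\}+\varepsilon\norm{T_{21}},
  \label{eqn:scale}
\end{equation}
and likewise in the upper triangular case.

\section{Remote control over two lossy channels}
\label{sec:problem}

We now recall the setting of \cite{Ishii}. The plant is the SISO system
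\begin{equation}
  x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
  \label{eqn:plant}
\end{equation}
where $x_k\in\R^n$, the pair $(A,B)$ is controllable, the pair $(A,C)$
is observable, and $M:=M(A)>1$. The matrix $A$ may be singular and may
have eigenvalues on the unit circle.

For $i=1,2$, let $h_i:=N/N_i$ be a positive integer. Set $S_{i,k}=1$ if
$h_i$ divides $k$, and $S_{i,k}=0$ otherwise. The variable
$\theta_{i,k}\in\{0,1\}$ is zero when channel $i$ loses its message. The
pairs $(\theta_{1,k},\theta_{2,k})$ are independent and identically
distributed (i.i.d.), with $\Prob\{\theta_{i,k}=0\}=\alpha_i$. The
controller receives $\hat y_k$ and sends $\hat u_k$, where
\[
  \hat y_k=\theta_{1,k}S_{1,k}y_k,\qquad
  u_k=\theta_{2,k}S_{2,k}\hat u_k .
\]
It learns $u_k$ through an acknowledgement and has the form
\begin{equation}
  \xi_{k+1}=A\xi_k+Bu_k+L_k(\theta_{1,k}S_{1,k}C\xi_k-\hat y_k),\qquad
  \hat u_k=F_k\xi_k .
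  \label{eqn:K}
\end{equation}
The gains $F_k=F_{k,\theta_{1,k}}$ and $L_k=L_{k,\theta_{2,k}}$ are
$N$-periodic in the first index. The closed loop is
\textit{stochastically stable} if
$\sum_k\E(\abs{x_k}^2+\abs{\xi_k}^2)<\infty$ for all $x_0$ and $\xi_0$.

The error $e_k:=x_k-\xi_k$ obeys
$e_{k+1}=(A+\theta_{1,k}L_kS_{1,k}C)e_k$. To pass from one transmission
to the next, define the sampled pairs
\begin{equation}
  (\tilde A_1,b_1):=\bigl((A^T)^{h_1},\,C^T\bigr),\qquad
  (\tilde A_2,b_2):=\bigl(A^{h_2},\,A^{h_2-1}B\bigr).
  \label{eqn:pairs}
\end{equation}
Then $M(\tilde A_i)=M^{h_i}$, and
\begin{align}
  x_{k+h_2}&=\tilde A_2x_k+\theta_{2,k}b_2\hat u_k
     &&\text{if $h_2\mid k$},\label{eqn:x}\\
  e_{k+h_1}&=R_k^Te_k,\quad
     R_k:=\tilde A_1+\theta_{1,k}b_1(A^{h_1-1}L_k)^T
     &&\text{if $h_1\mid k$}.\label{eqn:e}
\end{align}

\section{Critical loss probabilities for stabilization}
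\label{sec:main}

We first treat one channel and then apply the result to each pair in
\eqref{eqn:pairs}.

\subsection{State feedback over a single channel}
\label{sec:single}

In this subsection, $(A,b)$ is any real single-input pair with $M(A)>1$,
and $\theta\in\{0,1\}$ is a random variable with
$\Prob\{\theta=0\}=\alpha$.

\begin{proposition}\label{prop:single}
\leavevmode
\begin{enumerate}
\item[(a)] If $(A,b)$ is stabilizable and $\alpha M(A)^2<1$, then there
are a row vector $g$ and a basis in which $T:=(I-\theta bg)A$ satisfies
$\norm{T}<1$ and $\norm{T^T}<1$.
\item[(b)] Otherwise, there is a nonzero, possibly complex, matrix $W$
such that
\[
  \E\abs{W(Ax+\theta bu)}^2\geq\E\abs{Wx}^2
\]
for every square-integrable random vector $x$ independent of $\theta$
and every real random variable $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $A=\diag(A_+,A_-)$, where $A_+\in\R^{d\times d}$ carries the
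eigenvalues of modulus at least $1$, and split $b$ accordingly. The pair
$(A_+,b_+)$ is controllable. Since $A_-$ is stable, we may choose its
basis so that $\norm{A_-}<1$. Take $\rho\in(0,1)$ so close to $1$ that
$m:=M(A)/\rho^d$ satisfies $\alpha m^2\leq1$. Put $(A_+/\rho,b_+)$ in
the form \eqref{eqn:form}, and let $g:=[1~0~\cdots~0]$. Then
\[
  T=\begin{bmatrix}T_+&0\\ \ast&A_-\end{bmatrix},\qquad
  T_+=\rho\,\diag\bigl((1-\theta)m,1,\ldots,1\bigr)\,U .
\]
The entry $(1-\theta)m$ has mean square $\alpha m^2\leq1$, so $T_+$ and
$T_+^T$ have norm at most $\rho$. The rescaling \eqref{eqn:scale} now
gives both inequalities.

(b) If $(A,b)$ is not stabilizable, the Hautus test provides a row
$W\neq0$ with $Wb=0$ and $WA=\lambda W$, where $\abs{\lambda}\geq1$.
This row has the required property.

In the remaining case, $\alpha M(A)^2\geq1$. Split $A$ again, now with
$A_+$ carrying only the eigenvalues of modulus greater than $1$. Put
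$(A_+,b_+)$ in the form \eqref{eqn:form}, so that $m=M(A)$. Let $Wx$ be
the coordinates of $x$ in this block, and let $v:=UWx$. Then
\begin{equation}
  \abs{W(Ax+\theta bu)}^2=(mv_1+\theta u)^2+\sum_{j\geq2}v_j^2
  \;\geq\;(1-\theta)m^2v_1^2+\sum_{j\geq2}v_j^2 .
  \label{eqn:key}
\end{equation}
Since $\theta$ is independent of $v$ and $\alpha m^2\geq1$, the right
side has mean at least $\E\abs{v}^2=\E\abs{Wx}^2$.
\end{proof}

Iterating the two parts gives Elia's bound, with the gain $F=-gA$. The
estimate for $T^T$ in (a) will serve the observer.

\subsection{Output feedback with periodic transmission}
\label{sec:periodic}

We return to the system of Section~\ref{sec:problem} and prove the main
result.

\begin{theorem}\label{thm:main}
For the SISO plant \eqref{eqn:plant} with evenly spaced transmissions, a
stochastically stabilizing controller of the form \eqref{eqn:K} exists
if and only if, for $i=1,2$, the pair $(\tilde A_i,b_i)$ is stabilizable
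and
\begin{equation}
  \alpha_i<\frac{1}{\prod_{\abs{\lambda_j}>1}\abs{\lambda_j}^{2N/N_i}} .
  \label{eqn:bound}
\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{eqn:bound} reads $\alpha_iM(\tilde A_i)^2<1$. Thus the
conditions for channel $i$ are exactly those of
Proposition~\ref{prop:single}(a) for $(\tilde A_i,b_i)$.

\textit{Necessity.} Suppose that they fail for channel $i$, and take $W$
from Proposition~\ref{prop:single}(b). If $i=2$, then \eqref{eqn:x}
gives $\E\abs{Wx_{lh_2}}^2\geq\abs{Wx_0}^2$ for all $l$. Choosing $x_0$
with $Wx_0\neq0$ rules out stability.

If $i=1$, then \eqref{eqn:e} gives $e_{lh_1}=\Phi_l^Te_0$ with
$\Phi_l:=R_0R_{h_1}\cdots R_{(l-1)h_1}$. Each $R_k$ depends only on the
losses at time $k$, and it maps any vector $z$ to one of the form
$\tilde A_1z+\theta_{1,k}b_1u$. Applying (b) once for each factor, we
get $\E\abs{W\Phi_lz}^2\geq\abs{Wz}^2$ for all $z\in\R^n$. Hence
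$\Phi_l$ does not tend to zero in mean square, which again rules out
stability.

\textit{Sufficiency.} Take $g_i$ and $T_i$ from
Proposition~\ref{prop:single}(a), and use the constant gains
\[
  F:=-g_2A^{h_2},\qquad L:=-Ag_1^T .
\]
Since $\hat u_k=Fx_k-Fe_k$ and the error evolves on its own, the
transition matrices of $(x,e)$ over successive periods of length $N$ are
block triangular. They are also i.i.d. By \eqref{eqn:x} and
\eqref{eqn:e}, the $x$-block is a product of $N_2$ independent copies of
$T_2$, and the $e$-block is a product of $N_1$ independent copies of
$T_1^T$. Express $x$ in the basis found for $T_2$, and $e$ in the dual
of the basis found for $T_1$. Both diagonal blocks then have norm less
than $1$. After the rescaling \eqref{eqn:scale}, so does the whole
matrix. Hence $\E(\abs{x_{lN}}^2+\abs{e_{lN}}^2)$ decays geometrically.
Within a period the state grows by a bounded factor, so the loop is
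stochastically stable.
\end{proof}

We make two remarks on the stabilizability condition. First, setting
$\alpha_1=\alpha_2=0$ in the theorem shows that it only asks that the
loop be stabilizable when no message is lost. It is equivalent to the
usual requirement of \textit{nonpathological sampling} for $h=h_1$ and
$h=h_2$:
\begin{equation}
  \lambda^h\neq\mu^h\quad
  \text{for all distinct eigenvalues $\lambda,\mu$ of $A$ of modulus at least $1$.}
  \label{eqn:nonpath}
\end{equation}
Indeed, for $\nu\neq0$ the polynomial $z^h-\nu$ has simple roots. So the
left eigenspace of $A^h$ at $\nu$ is the direct sum of the left
eigenspaces of $A$ at those eigenvalues that are $h$th roots of $\nu$.
By controllability, each summand is a line that does not annihilate
$A^{h-1}B$. The Hautus test therefore fails at $\nu$ exactly when there
are two or more summands. The sensor side is treated in the same way.
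In particular, the condition always holds if $h_1=h_2=1$, or if the
eigenvalues of modulus at least $1$ are real and positive.

Second, the condition is not stated in \cite{Ishii}, but it cannot be
dropped. Let $A=\diag(2,-2)$, $B=C^T=[1~1]^T$, and $h_2=2$. This plant
is controllable and observable. Yet \eqref{eqn:x} multiplies the sum of
the two state coordinates by $4$, whatever the input, even when
$\alpha_1=\alpha_2=0$.

\subsection{Uneven patterns and decoders}
\label{sec:general}

Two further configurations are considered in \cite{Ishii}. In the first,
the plant may have several inputs and outputs, and each message carries
one of them. Then $S_{1,k}$ is a standard unit row or zero, and
$S_{2,k}$ is a standard unit column or zero. The pattern $S_{i,k}$ is
$N$-periodic, with $N_i\geq1$ nonzero terms per period placed
arbitrarily.

In the second, the actuator of a SISO plant has an $N$-periodic decoder
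\begin{equation}
  \eta_{k+1}=A_{D,k}\eta_k+B_{D,k}u_k,\quad
  \zeta_k=C_{D,k}\eta_k,\quad
  u_k=\zeta_k+\theta_{2,k}S_{2,k}(\hat u_k-\zeta_k).
  \label{eqn:decoder}
\end{equation}
Its state is assumed to tend to zero if no message ever arrives, and it
is counted as part of the closed-loop state.

\begin{proposition}\label{prop:general}
For arbitrary $N$-periodic patterns and controllers of the form
\eqref{eqn:K}, the bounds \eqref{eqn:bound} are
\begin{enumerate}
\item[(a)] necessary for stochastic stabilization with any number of
inputs and outputs, when each message carries one of them;
\item[(b)] necessary for a SISO plant with the decoder
\eqref{eqn:decoder};
\item[(c)] sufficient for the SISO plant \eqref{eqn:plant}, without a
decoder, if \eqref{eqn:nonpath} holds with $h=N$.
\end{enumerate}
\end{proposition}

The Appendix contains the proof. Part (a) sharpens the multivariable
bound of \cite{Ishii}, which has the largest pole modulus in place of
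the product. (The sufficiency clause given there for invertible $B$ or
$C$ must therefore be read with a whole vector in each message, as in
its proof.) Part (b) contains the decoder result of \cite{Ishii}.
Part (c) shows that, under its sampling assumption, the critical
probabilities depend on the number of transmissions and not on their
spacing.

\section{Numerical example}
\label{sec:example}

To illustrate the change of coordinates, we take the plant used in
\cite[Section~5]{Ishii}:
\[
  A=\begin{bmatrix}2&0\\0.7&1.1\end{bmatrix},\qquad
  B=\begin{bmatrix}1\\2\end{bmatrix},\qquad
  C=\begin{bmatrix}1&-2\end{bmatrix}.
\]
Here $M=2.2$, and the proof of Lemma~\ref{lem:form} gives
\[
  X=\begin{bmatrix}1/3&23/18\\23/18&1682/189\end{bmatrix},\qquad
  m^2=1+B^TX^{-1}B=4.84 .
\]
The gain that resets the stretched coordinate is
$F=[-2.39375~~0.13125]$. Let $V(x):=x^TX^{-1}x$. For fixed $x$ and $u$,
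the mean of the identity in \eqref{eqn:key}, written in the original
coordinates, is
\[
  \E V(Ax+\theta Bu)-V(x)
  =3.84\Bigl[\Bigl(\alpha-\frac1{4.84}\Bigr)(Fx)^2+(1-\alpha)(u-Fx)^2\Bigr].
\]
Both the critical value $1/4.84$ and the best input can be read from
this formula.

For $N=3$ and the sensor patterns $[1~1~1]$ and $[1~0~0]$,
Theorem~\ref{thm:main} gives the critical values
$2.2^{-2}\approx0.207$ and $2.2^{-6}\approx0.00882$. For the uneven
pattern $[1~1~0]$, the computations in \cite{Ishii} indicated the value
$2.2^{-3}\approx0.0939$, although the theory there did not apply.
Proposition~\ref{prop:general} proves that this value is exact for
controllers of the form \eqref{eqn:K}.

\section{Conclusion}
\label{sec:concl}

We have derived the critical loss probabilities of \cite{Ishii},
together with the sampling condition that they require, from one
factorization. The product of the unstable poles appears because, with a
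single input, all of the unstable growth can be placed in the direction
on which that input acts.

\appendix
\section{Appendix}

Here we prove Proposition~\ref{prop:general}. Parts (a) and (b) use a
volume estimate related to the determinant argument of \cite{YouXie} and
to proofs of data rate theorems \cite{Minero}. Part (c) uses a periodic
version of Lemma~\ref{lem:form} that divides the stretch equally among
the transmissions. A similar sharing of instability among several inputs
appears in \cite{XiaoXieQiu}.

\begin{proof}[Proof of (a)]
Let $A_+$ be the block of $A$ whose eigenvalues have modulus greater
than $1$. Consider a recursion
\begin{equation}
  z_{k+1}=A_+z_k+\theta_k\beta_k\upsilon_k,
  \label{eqn:z}
\end{equation}
in which $\upsilon_k$ is a scalar input, and $\theta_k$ is independent
of $z_k$ and vanishes with probability $\alpha_i$. The vectors $\beta_k$
are deterministic, and at most $N_i$ of them per period are nonzero. Let
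$\Sigma_k:=\E z_kz_k^T$. We take $z_0$ random, with finitely many
values, independent of the losses, and such that $\Sigma_0=I$.

If $\beta_k=0$, then $\det\Sigma_{k+1}=M^2\det\Sigma_k$. We claim that
otherwise
\[
  \det\Sigma_{k+1}\geq\alpha_iM^2\det\Sigma_k .
\]
Use orthonormal coordinates with $\beta_k$ on the first axis, so that
$p:=z_{k+1}$ and $q:=A_+z_k$ differ only in their first entries. For
either vector, the determinant of the second moment matrix is the Gram
determinant of the other entries times the squared $L^2$ distance of the
first entry from their span. For every $r$ in this common span,
\[
  \E(p_1-r)^2\geq\E\bigl[(1-\theta_k)(q_1-r)^2\bigr]=\alpha_i\E(q_1-r)^2 .
\]
This proves the claim. Hence
$\det\Sigma_{lN}\geq(\alpha_i^{N_i}M^{2N})^l$, and $\Sigma_{lN}\to0$
forces \eqref{eqn:bound}.

For $i=2$, the unstable part of $x_k$ obeys \eqref{eqn:z}. For $i=1$,
the transposed transition matrix of the error over $l$ periods is the
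product of the independent factors
$A^T+\theta_{1,k}(S_{1,k}C)^TL_k^T$, applied in the order
$k=lN-1,\ldots,0$. Projected on the unstable block of $A^T$, these are
$lN$ steps of a recursion of the form \eqref{eqn:z}. In both cases,
stability makes the final second moment tend to zero as $l\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
The decoder does not change the error equation, so only $i=2$ needs
proof. Let $x_k^+$ and $B_+$ be the components of $x_k$ and $B$ in the
block $A_+$ above. Put $J_k:=A_{D,k}+B_{D,k}C_{D,k}$ and
\[
  \Gamma_k:=\sum_{j\geq0}A_+^{-j-1}B_+C_{D,k+j}J_{k+j-1}\cdots J_k,
\]
where the empty product is $I$. The series converges because $A_+^{-1}$
and the decoder are stable. The matrix $\Gamma_k$ is $N$-periodic and
satisfies $A_+\Gamma_k=B_+C_{D,k}+\Gamma_{k+1}J_k$. Therefore
$z_k:=x_k^++\Gamma_k\eta_k$ obeys \eqref{eqn:z} with
$\beta_k=S_{2,k}(B_++\Gamma_{k+1}B_{D,k})$ and
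$\upsilon_k=\hat u_k-\zeta_k$. The proof of (a) now applies.
\end{proof}

\begin{proof}[Proof of (c)]
We begin with the actuator side. Let $A_+\in\R^{d\times d}$ now carry
the eigenvalues of modulus at least $1$, and let $b$ be the
corresponding component of $B$. Choose $\rho\in(0,1)$ such that
$m:=(M/\rho^d)^{N/N_2}$ satisfies $\alpha_2m^2\leq1$, and set
$H:=A_+/\rho$. The pair $(H^N,b)$ is controllable by the argument
following \eqref{eqn:nonpath}.

Let $\Delta$ be the simplex of $N$-periodic sequences $w_k\geq0$ that
vanish where $S_{2,k}=0$ and sum to $1$ over a period. For $w\in\Delta$,
define
\[
  X_k:=\sum_{j\geq1}w_{k+j-1}(H^{-j}b)(H^{-j}b)^T,
  \qquad\text{so that}\qquad HX_kH^T=X_{k+1}+w_kbb^T .
\]
Some residue class modulo $N$ has positive weight, and the vectors
$H^{-j}b$ in that class span $\R^d$. Hence every $X_k$ is positive
definite. Send $w$ to the sequence $S_{2,k}/(b^TX_{k+1}^{-1}b)$,
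normalized to lie in $\Delta$. This map is continuous, so it has a fixed
point by Brouwer's theorem. At that point,
$w_kb^TX_{k+1}^{-1}b=cS_{2,k}$ for a constant $c>0$.

Choose $N$-periodic matrices $Q_k$ such that $Q_kX_kQ_k^T=I$ and $Q_kb$
lies on the first axis. Then $H_k:=Q_{k+1}HQ_k^{-1}$ satisfies
\[
  H_kH_k^T=\diag(1+cS_{2,k},1,\ldots,1).
\]
Multiplying determinants over a period gives
$(1+c)^{N_2}=\abs{\det H}^{2N}$, that is, $1+c=m^2$. Thus $H_k$ has the
form \eqref{eqn:form} at transmission times and is orthogonal at all
other times.

Let $g_k$ be the first row of $Q_{k+1}$, scaled so that $g_kb=1$ and
extended by zero on the stable block. Take $F_k:=-g_kA$. The state
feedback step $(I-\theta_{2,k}S_{2,k}Bg_k)A$ is block triangular, with
stable block $A_-$. In the coordinates $Q_k$, its other diagonal block
is $\rho\diag(1-\theta_{2,k}S_{2,k},1,\ldots,1)H_k$. This matrix and its
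transpose have norm at most $\rho$. By \eqref{eqn:scale}, the product of
the steps over one period and its transpose both have norm less than $1$
in a suitable basis.

For the sensor side, apply the same construction to $(A^T,C^T)$ with the
reversed pattern $S_{1,N-1-k}$, indices being taken modulo $N$. If it
yields the rows $g'_k$, set $L_k:=-A(g'_{N-1-k})^T$. The transition
matrix of the error over a period is then the transpose of the product
just constructed. The closed loop is block triangular in $(x,e)$, and
stability follows from \eqref{eqn:scale} as in Theorem~\ref{thm:main}.
\end{proof}

\end{document}
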